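# Shallow Stochastic Networks with $k$ Inputs and $n\le k/3$ Outputs Asymptotically Attain the Parameter Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden units a binary sigmoid stochastic network with one hidden layer needs in order to approximate every Markov kernel from $k$ input bits to $n$ output bits. We prove that, as $k\to\infty$ and uniformly in $n$,
$$(1+o(1))\,\frac{2^k(2^n-1)}{k+\min\{n,k/3\}}$$
hidden units suffice. For $n\le k/3$ this matches the parameter counting lower bound, including the leading constant. For every $n$ it is optimal up to a factor $3/2+o(1)$. If the output layer is fixed in advance, the minimal number is $(1+o(1))2^k(2^n-1)/(k+1)$.

## 1 Introduction

A stochastic feedforward network assigns a distribution of outputs to each input, and so represents a Markov kernel. The kernels with $k$ input bits and $n$ output bits form a polytope of dimension $2^k(2^n-1)$. With a single hidden layer, each hidden unit contributes $k+1$ incoming parameters and $n$ outgoing ones. A universal approximator therefore needs at least about $2^k(2^n-1)/(k+n+1)$ hidden units.

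Montúfar (2015) proved that $2^{k-1}(2^n-1)$ hidden units suffice with a fixed output layer, and stated the bound $2^{k-1}(2^{n-1}-1)$ for a trainable one. Merkh and Montúfar (2022) give $2^k(2^{n-1}-1)$ in the second case; see the remark in Section 3.2. These are the best published bounds that we know. They use a bounded number of degrees of freedom per hidden unit.

Here we show that, for $n\le k/3$, all but a vanishing fraction of the $k+n+1$ parameters of an average hidden unit can be put to use. The incoming parameters already give the order $2^{k+n}/k$, by a short argument. Most of the work concerns the outgoing weights, which change the leading constant when $n$ is proportional to $k$. These weights are common to all inputs, and they must serve targets whose entries have arbitrarily different magnitudes.

Savings of a factor close to the number of visible units are known in neighbouring models. Wenzel et al. (2000) compute every Boolean function with at most $3\cdot2^k/(k+2)$ hidden threshold units. Montúfar and Rauh (2017) obtain universal restricted Boltzmann machines on $v$ visible units with $O(2^v\log v/v)$ hidden units. For conditional restricted Boltzmann machines, Montúfar et al. (2015) let one hidden unit serve several inputs by packing the input cube with stars. Deep networks are treated by Sutskever and Hinton (2008), Merkh and Montúfar (2022), and Smirnov (2026), among others.

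Section 2 fixes notation and records the lower bounds. Section 3 states the results. Sections 4 and 5 prove them for fixed and for changeable output weights, and Section 6 discusses what remains open.

## 2 Settings

### 2.1 Probability Distributions and Markov Kernels

Let $\Delta_n$ be the simplex of distributions on $\{0,1\}^n$, and $\Delta_n^+$ its strictly positive part. A Markov kernel $P\in\Delta_{k,n}$ has a row $P(\cdot|y)\in\Delta_n$ for each $y\in\{0,1\}^k$. We write $[n]=\{1,\dots,n\}$. For a string $x$, let $x_B$ be its restriction to the coordinates in $B$, and let $x^i$ be $x$ with bit $i$ flipped.

### 2.2 Feedforward Stochastic Networks

A unit computes an affine function $a$ of the preceding layer, its *pre-activation*, and is active with probability $\sigma(a)=1/(1+e^{-a})$. The units of a layer are independent given the preceding layer. Let $\mathrm F_{k,m}\subseteq\Delta_{k,m}$ be the set of kernels of one layer with $k$ inputs and $m$ units. The networks with $m$ hidden units represent the set $\mathrm F_{k,m,n}=\mathrm F_{m,n}\circ\mathrm F_{k,m}$.

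### 2.3 Universal Approximation

Let $m(k,n)$ be the least $m$ with $\overline{\mathrm F_{k,m,n}}=\Delta_{k,n}$. Let $m_{\rm fix}(k,n)$ be the least $m$ for which some $R\in\overline{\mathrm F_{m,n}}$ satisfies $R\circ\overline{\mathrm F_{k,m}}=\Delta_{k,n}$. Both properties persist for larger $m$, and $m(k,n)\le m_{\rm fix}(k,n)$.

**Proposition 1.** For $k,n\ge1$,
$$m_{\rm fix}(k,n)\ge\frac{2^k(2^n-1)}{k+1},\qquad m(k,n)\ge\frac{2^k(2^n-1)-n}{k+n+1},\qquad m(k,n)\ge\frac{2^k(2^{n-1}-1)}{k+1}.$$

The first two bounds are from Montúfar (2015). The third uses the parity argument for mixtures of product distributions (Montúfar, 2013).

*Proof.* The models are images of rational maps of the exponentiated parameters. Their closures are therefore semialgebraic, of dimension at most the number of parameters. This gives the first two bounds.

For the third, let all rows of $P\in\overline{\mathrm F_{k,m,n}}$ be supported on strings of even parity. By compactness $P=R\circ Q$, where $Q\in\overline{\mathrm F_{k,m}}$ and the rows of $R$ are product distributions. Each row of $R$ that is used with positive probability is supported on even strings, and hence is a point measure. So $P$ lies in one of finitely many linear images of $\overline{\mathrm F_{k,m}}$. Each has dimension at most $m(k+1)$, while the kernels with even support have dimension $2^k(2^{n-1}-1)$. ∎

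## 3 Results

Throughout, $o(1)$ refers to $k\to\infty$, uniformly in $n$ and in the target kernel.

### 3.1 Fixed Weights in the Second Layer

**Theorem 2.** $\displaystyle m_{\rm fix}(k,n)=(1+o(1))\frac{2^k(2^n-1)}{k+1}$.

### 3.2 Changeable Weights in the Second Layer

Our main result is the following.

**Theorem 3.** $\displaystyle m(k,n)\le(1+o(1))\frac{2^k(2^n-1)}{k+\min\{n,k/3\}}$.

Combining it with Proposition 1 gives:

**Corollary 4.** Uniformly for $1\le n\le k/3$,
$$m(k,n)=(1+o(1))\frac{2^k(2^n-1)}{k+n+1}.$$
For all $n\ge1$,
$$\frac{1-o(1)}{k+\min\{n,k\}}\le\frac{m(k,n)}{2^k(2^n-1)}\le\frac{1+o(1)}{k+\min\{n,k/3\}}.$$

Thus for $n\ge k/3$, training the output layer saves asymptotically between a quarter and a half of the hidden units. A restriction of the form $n=O(k)$ is necessary in the first statement. By Proposition 1, that statement is false for $n\ge(1+\delta)k$ with fixed $\delta>0$.

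**Remark.** The bound $2^{k-1}(2^{n-1}-1)$ of Montúfar (2015) fails at $(k,n)=(1,2)$. With one hidden unit, both rows are mixtures of the same two product distributions, so they cannot be uniform on $\{00,11\}$ and on $\{01,10\}$. We do not use that bound. Theorem 3 is smaller than it by a factor of order $k$.

### 3.3 Outline of the Proof

We take two ideas from Montúfar (2015). The first is to order the hidden units so that the highest active one determines the output. The second is to tune one output weight, by continuity, so that a unit divides its probability between two adjacent outputs. The further steps are these.

- A unit can have freely chosen activation probabilities on almost $k$ inputs in general position. Its effect on all other inputs is deterministic and can be cancelled. This gives Theorem 2.
- Each input selects an output coordinate and pairs up some outputs. One unit produces both members of a pair, using its weight to that coordinate. The pairings are randomized so that the demand is spread evenly over the coordinates.
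- A unit whose output is far less probable than its neighbour is instead paired with another improbable output.
- The output weights are placed on scales that let different inputs tune different coordinates of the same unit without disturbing each other.

## 4 The Number of Hidden Units with a Fixed Second Layer

### 4.1 The First Layer

Call $G\subseteq\{0,1\}^k$ *isolated* if it is affinely independent and its affine hull contains no other vertex of the cube. Sets with at most one element are isolated.

**Lemma 5.** For each isolated $G$ there is a function $\chi_G\colon\{0,1\}^k\setminus G\to\{0,1\}$ with the following property. For every $\pi\colon G\to[0,1]$, the unit with activation probability $\pi$ on $G$ and $\chi_G$ elsewhere belongs to $\overline{\mathrm F_{k,1}}$.

*Proof.* Among the affine functions vanishing on $G$, those that also vanish at a given further vertex form a proper subspace. Hence some affine $f$ vanishes on $G$ and at no other vertex. If $0<\pi<1$, choose an affine $g$ with $\sigma(g)=\pi$ on $G$. Use the pre-activation $Lf+g$ and let $L\to\infty$. Then $\chi_G$ is the indicator of $f>0$. The remaining $\pi$ follow by closure. ∎

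The next lemma adapts the argument of Odlyzko (1988) to sets that need not be uniformly distributed. It uses the Littlewood–Offord inequality of Erdős (1945): for nonzero reals $a_1,\dots,a_q$ and independent fair bits $\xi_j$, the sum $\sum_j a_j\xi_j$ takes any given value with probability at most $2^{-q}\binom q{\lfloor q/2\rfloor}$.

**Lemma 6.** Fix $\varepsilon\in(0,1)$. Let $G\subseteq\{0,1\}^k$ be a random set with $|G|\le(1-\varepsilon)k$ and
$$\Pr(Y\subseteq G)\le(3k/2^k)^{|Y|}\quad\text{for all }Y\subseteq\{0,1\}^k.$$
Then $G$ is isolated with probability $1-o(1/k)$.

*Proof.* Call a set of $q\ge2$ vertices *bad* if it is affinely independent and some affine combination of it, with all coefficients nonzero, is a vertex. If $G$ is not isolated, the hull of a maximal independent subset contains a vertex outside that subset. The support of its expansion is a bad subset of $G$. A line contains at most two vertices, so bad sets have $q\ge3$.

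Let $\pi_q$ be the probability that $q$ independent uniform vertices form a bad set of size $q$. A bad set stays affinely independent after projection to some $q-1$ coordinates. Fix these coordinates and the values of the combination on them, and condition on the entries of the $q$ vertices there. This determines the coefficients. In each other coordinate, independently, the combination lies in $\{0,1\}$ with probability at most
$$2^{1-q}\binom q{\lfloor q/2\rfloor}\le\min\{3/4,\,2/\sqrt q\}.$$
Hence, for $q\le(1-\varepsilon)k$,
$$\pi_q\le\binom k{q-1}2^{q-1}\min\{3/4,\,2/\sqrt q\}^{\varepsilon k}.$$

The expected number of bad subsets of $G$ is at most $\sum_q(3k)^q\pi_q/q!$. Each term with $q\le\sqrt k$ is at most $(6k^2)^{\sqrt k}(3/4)^{\varepsilon k}$. Each other term is at most $e^{3k}4^k(2k^{-1/4})^{\varepsilon k}$. The sum is exponentially small in $k$. ∎

### 4.2 The Second Layer

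A *stack* is a sequence of independent binary units, listed from bottom to top. Unit $j$ has a *location* in $\{0,1\}^n$ and a *mass* $\nu_j\ge0$, with $\nu_1>0$. It is active with probability $\nu_j/W_j$, where $W_j=\nu_1+\dots+\nu_j$. The product of the inactivity probabilities telescopes, so
$$\Pr(\text{units }j+1,\dots,l\text{ are all inactive})=W_j/W_l.\tag{1}$$
The highest active unit is the *leader*. If the total mass is one, unit $j$ leads with probability $\nu_j$. Conditioning on this event does not change the distribution of the units below $j$.

*Proof of Theorem 2.* The lower bound is in Proposition 1. For the upper bound, fix $\varepsilon\in(0,1)$. Put $k'=k-\lceil\log_2k\rceil$ and $r=\lfloor(1-\varepsilon)k'\rfloor$, and write $y=(y',y'')$ with $y'\in\{0,1\}^{k'}$.

Cut a uniformly random ordering of $\{0,1\}^{k'}$ into groups of size $r$, the last possibly smaller. Split every group that is not isolated into singletons. By Lemma 6, some outcome is a partition into $(1+o(1))2^{k'}/r$ isolated sets.

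Enumerate the outputs as $x(1),\dots,x(2^n)$, and put $w_j=3^j(2x(j)-\mathbf 1)$. The output bias is $w_1$. For each set $G$ of the partition and each $y''$, take $2^n-1$ units with output weights $w_2,\dots,w_{2^n}$.

Let $P$ be a strictly positive kernel. At $y\in G\times\{y''\}$, give these units the activation probabilities of the stack with masses $P(x(j)|y)$, where the bias acts as the bottom unit. At the other inputs ending in $y''$ let their state be $\chi_G(y')$, and at all remaining inputs let it be $0$. This is achieved by the pre-activation in Lemma 5, minus $L^2$ times the Hamming distance of the last bits from $y''$.

For each $G$ add one unit with output weight $-\sum_{j\ge2}w_j$, whose state is $0$ for $y'\in G$ and $\chi_G(y')$ otherwise. At any input, the contributions of all sets not containing $y'$ now cancel. Only the stack of that input remains, and the output pre-activations have the signs of the leader's weight vector.

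Multiply all output parameters by a factor tending to infinity. The limit $R$ does not depend on $P$, and it outputs the leader's location. The compact set $R\circ\overline{\mathrm F_{k,m}}$ thus contains every strictly positive kernel, and hence every kernel. We have used
$$(1+o(1))\frac{2^{k'}}r\big(2^{k-k'}(2^n-1)+1\big)$$
units, and $\varepsilon$ was arbitrary. ∎

## 5 The Number of Hidden Units with a Changeable Second Layer

For $n<\sqrt k$, Theorem 3 follows from Theorem 2, so assume $n\ge\sqrt k$. Fix $\varepsilon\in(0,1)$ and an integer $d\ge1$. In this section $k$ is large in terms of $\varepsilon$ and $d$, and the asymptotic notation may depend on them. Put
$$r=\lfloor(1-\varepsilon)k\rfloor,\qquad\kappa=\min\{n-d,\lfloor r/3\rfloor\},\qquad\gamma=k^{-3},\qquad\eta=2^{-d-3}k^{-2}.$$
A typical hidden unit will serve about $r$ inputs and have about $\kappa$ tuned output weights.

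### 5.1 Pairing the Outputs

Partition $[\kappa+d]$ into a set $B$ of size $d$ and a set $I$ of $\kappa$ *directions*. A *fiber* is a set of $2^d$ output strings that agree outside $B$.

Let $p\in\Delta_n^+$. Let $D$ consist of the $\lceil2^n/k^2\rceil$ most probable strings, and put $Z=2^n\min_{x\in D}p(x)$. The strings outside $D$ have total probability at most $Z$. Call $i\in I$ *good* if each of the $2^{d+1}$ patterns on $B\cup\{i\}$ occurs in at least $2^{-d-2}|D|$ strings of $D$. For good $i$,
$$\text{the strings of $D$ with any given pattern on $B\cup\{i\}$ have total probability at least }2\eta Z.\tag{2}$$

By the pigeonhole principle, we can choose $\tau\in\{\gamma,\gamma^2,\dots,\gamma^k\}$ so that at most a fraction $1/k$ of the pairs $(x,i)\in\{0,1\}^n\times I$ satisfy $\gamma\tau\le p(x)/p(x^i)<\tau$. If $i$ is good and $x,x^i\notin D$, call $x$

- *$i$-direct* if $p(x)\ge\tau p(x^i)$;
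- *$i$-steep* if $p(x)<\gamma\tau p(x^i)$.

In each fiber, arrange the $i$-steep strings in a *chain* of nondecreasing probability. Write $x^-$ for the predecessor of $x$ in its chain. Define a partial map by
$$\varphi_i(x)=\begin{cases}x^i&\text{if $x$ is $i$-direct},\\ x^-&\text{if $x$ is $i$-steep, $x^-$ exists, and }7p(x)\le p((x^-)^i).\end{cases}$$
Let $f(p)$ be the fraction of pairs $(x,i)$ for which $\varphi_i(x)$ is undefined.

**Lemma 7.** For each strictly positive kernel $P$ there is a choice of $B$ with
$$2^{-k}\sum_yf(P(\cdot|y))\le9/\sqrt d+o(1).$$

*Proof.* Choose $B$ uniformly, and then $i\in I$ uniformly. It suffices to bound the expectation of $f(p)$ for each fixed $p$. The set $E=B\cup\{i\}$ is a uniform $(d+1)$-subset of $[\kappa+d]$, and $i$ is uniform in $E$. The pairs with $x\in D$, with $x^i\in D$, or with ratio in $[\gamma\tau,\tau)$ contribute $o(1)$.

*Directions that are not good.* Let $X$ be uniform on $D$. Its first $\kappa+d$ bits have entropy at least $\kappa+d-2\log_2k$. Han's inequality (Han, 1978) states that the average entropy per coordinate of a uniformly chosen set of coordinates is nonincreasing in the size of the set. The expected difference between $d+1$ and the entropy of $X_E$ is therefore at most
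$$\frac{2(d+1)\log_2k}{\kappa+d}=o(1).$$
If $i$ is not good, some value of $X_E$ has probability below $2^{-d-2}$. The difference is then at least a positive constant depending only on $d$. By Markov's inequality, $i$ is good with probability $1-o(1)$.

*Steep strings.* Fix $E$ and a face $F$ of the output cube whose free coordinates are $E$. To an edge of $F$ assign the closed interval between the probabilities of its endpoints. Let $h_i$ be the largest number of edges of $F$ in direction $i$ with pairwise disjoint intervals.

Rank the vertices of $F$ by probability, and put $L=\sqrt{d+1}$. Over all directions, at most $L2^{d+1}$ edges have rank difference at most $L$. A family with disjoint intervals contains at most $2^{d+1}/L$ edges of larger rank difference. Hence
$$\frac1{d+1}\sum_{i\in E}h_i\le\frac{2^{d+2}}{\sqrt{d+1}}.\tag{3}$$

Consider the chain of one of the two fibers in $F$. Let $v_1,v_2,\dots$ be, in order, the predecessors of those members at which $\varphi_i$ is undefined. The string $v_{l+1}$ is the successor of $v_l$ or comes later, so $p(v_{l+1})>p(v_l^i)/7$. Since $\gamma\tau\le1/49$,
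$$p(v_{l+2})>p(v_{l+1}^i)/7>7p(v_{l+1})>p(v_l^i).$$
The edges $\{v_l,v_l^i\}$ with odd $l$ therefore have disjoint intervals. Counting also the first member of the chain, $\varphi_i$ is undefined at no more than $2h_i+1$ members.

The two chains thus account for a fraction at most $(4h_i+2)/2^{d+1}$ of $F$. By (3), its average over $i$ is at most $8/\sqrt{d+1}+2^{-d}\le9/\sqrt d$. ∎

A *plan* for $p$ consists of a direction $i\in I$ and a set $C$ of *carriers* in the domain of $\varphi_i$. The string $\varphi_i(x)$ is the *passenger* of the carrier $x$. If $x$ is steep, $(x^-)^i$ is its *sink*. We require that:

- the pairs $\{x,\varphi_i(x)\}$, $x\in C$, are disjoint;
- no sink lies in one of these pairs;
- all direct carriers have the same $i$-th bit.

Carriers, passengers and sinks lie outside $D$, and distinct steep carriers have distinct sinks. A string is *requested* if it is not a passenger. Passengers will need no hidden unit of their own.

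**Lemma 8.** For each $p\in\Delta_n^+$ there are a function $u\colon\{0,1\}^n\to[\frac1{3r},\frac1r]$ and a random plan such that, for all $x$ and $i$,
$$\Pr(x\text{ is requested})=ru(x),\qquad\Pr(\text{the direction is $i$ and }x\in C)\le u(x).$$
Moreover, $\sum_xu(x)\le(1+f(p))2^n/(r+\kappa)$.

*Proof.* Consider the equations
$$ru(x)+\sum_{(v,i):\ \varphi_i(v)=x}u(v)=1,\qquad x\in\{0,1\}^n.\tag{4}$$
Each sum has at most $2\kappa\le2r/3$ terms. Solving for the first term therefore defines a contraction in the maximum norm, which maps $[0,1/r]^{2^n}$ into $[1/(3r),1/r]^{2^n}$. Let $u$ be its fixed point. Summing (4) over $x$ gives
$$(r+\kappa)\sum_xu(x)=2^n+\sum_{(x,i):\ \varphi_i(x)\text{ undefined}}u(x)\le(1+f(p))2^n.$$

Split the domain of $\varphi_i$ into three classes. For $\omega=0,1$, class $\omega$ contains the strings with $x_i=\omega$ that are direct, or are steep and in an even position of their chain. Class $2$ contains the steep strings in odd positions.

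Every subset of a class is a plan. Indeed, its steep pairs are disjoint by the parity of the positions. In class $\omega$ the direct pairs are distinct edges in direction $i$ whose endpoint with bit $\omega$ is direct. The steep pairs and their sinks lie on edges whose endpoint with bit $\omega$ is steep, so they avoid the direct pairs. Finally, a sink is never steep.

Choose $i$ and one of its three classes uniformly. Include each $x$ of that class in $C$ with probability $3\kappa u(x)\le1$. Whenever $\varphi_i(x)$ is defined, $x$ is then a carrier in direction $i$ with probability exactly $u(x)$. By (4), $x$ is a passenger with probability $1-ru(x)$. ∎

### 5.2 The Second Layer for One Input

Put $T=2^{\kappa+d}$ and $\Omega=[k^5]\times[k^3T]^2$. Fix $p\in\Delta_n^+$, a plan $(i,C)$, and an *offset* $(e_0,\alpha_0,\beta_0)\in\Omega$. We build a stack with one unit located at each requested string, and some *auxiliary* units located in $D$. The output pre-activation is the sum of the weight vectors of the active units.

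**Blocks.** Let $N$ be the least integer with $(1+\eta)^{-N}\le\tau/2$, and put $\theta_g=(1+\eta)^{g-N}$. For a direct carrier let
$$\lambda(x)=\frac{p(x)}{p(x)+p(x^i)}\in[\theta_0,\theta_N).$$
Divide the requested strings into the following blocks, listed from bottom to top.

1. *Steep blocks* group the steep carriers by the value of $(x_i,x_B,x^-_B)$. There are at most $2\cdot4^d$ of them.
2. *Direct block* $g$, for $g=1,\dots,N$, contains the direct carriers with $\theta_{g-1}\le\lambda(x)<\theta_g$. It may be empty.
3. Two *plain blocks* group the remaining requested strings by the value of $x_i$.

The bit $x_i$ is constant on each block. Since $N=O(k^3\log k)$, there are at most $k^4$ blocks.

Let $\operatorname{num}(x)$ be the integer whose binary digits, from the most significant down, are the bits of $x$ in $B$, then those in $I$, then the rest. Let $t(x)<T$ be the integer formed by the first $\kappa+d$ digits. Order each block by increasing $\operatorname{num}$.

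**Labels and weights.** The $j$-th block has *epoch* $e=e_0+j$. A string $x$ in it receives the *label*
$$(e,\alpha,\beta)=\big(e_0+j,\ \alpha_0+t(x)i^2,\ \beta_0+t(x)i\big).\tag{5}$$
All labels lie in $\Lambda=[(k+1)k^4]\times[(k+1)k^2T]^2$, and $|\Lambda|=(1+1/k)^3|\Omega|$. For each output coordinate $c$, define an exponent
$$s_c=2e+\sigma(\psi_c),\qquad\psi_c=\begin{cases}\alpha-2c\beta+c^2t(x),&c\in I,\\ \lfloor t(x)/2^\kappa\rfloor,&c\in B,\\ \operatorname{num}(x),&\text{otherwise}.\end{cases}$$
Here $\sigma$ serves only as an increasing map into $(0,1)$. The weight from the unit of $x$ to output $c$ is
$$(2x_c-1)\,a_c\,M^{s_c},\tag{6}$$
where $M$ will tend to infinity. The *factors* $a_c$ lie in $[1/2,2^{n+2}]$ for $c\in I$, and equal $1$ otherwise.

The exponents depend only on the location and the label, which will allow inputs with different directions to share a unit. For $c\in I$, substituting (5) gives
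$$\psi_c=\alpha_0-2c\beta_0+t(x)(i-c)^2.$$
Together with the order within blocks, this yields three properties.

- **(E1)** The exponents of a block of epoch $e$ lie in $(2e,2e+1)$.
- **(E2)** If two strings of a block differ in coordinate $c$, the higher one has the larger exponent $s_c$.
- **(E3)** The exponent $s_i=2e+\sigma(\alpha_0-2i\beta_0)$ is constant on each block. We use this value for empty blocks too. On a steep block, $s_c$ is also constant for $c\in B$.

**Draws.** To make a *draw* of a given mass with a given pattern on $B\cup\{i\}$, go through the strings of $D$ with that pattern. Take their unused probability under $p$ until the mass is reached. For each piece taken, put on the stack an auxiliary unit with that location and mass. A draw has at most $2^n$ units. Every piece exhausts a string of $D$ or ends a draw.

An auxiliary unit located at $z$ has weights with signs $2z_c-1$. Unless stated otherwise, their magnitude is $M^s$ with $s\in(2e-1,2e)$, where $e$ is the epoch of the next block above. These exponents $s$ increase strictly along the stack.

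**The stack.** If $C$ is empty, use only the plain blocks, with masses $p(x)$. Otherwise $i$ is good, and we proceed in four stages.

*Stage 0.* Make a draw of mass $9\gamma\tau Z$ with any pattern.

*Stage 1.* Put $\zeta=2^{-n-1}$, and treat the steep blocks in turn. Suppose that the next block has $(x_i,x_B,x_B^-)=(\omega,b,b')$ and that the stack so far has mass $W$. Make a draw of mass $7W$, with pattern $b'$ on $B$ and $1-\omega$ on $i$. Its units have magnitude $(1+\zeta)M^{s_c}$ on $c\in B$ and $M^{s_i}$ on $i$, with the exponents of the block. Then add the block.

Let $H$ and $J$ be the numbers of active units in the draw and in the block. Give the carrier $x$ the mass $p(x)/\rho(x)$, where
$$\rho(x)=\Pr(H<J\mid x\text{ leads}).$$
This is a valid recursion, since $\rho(x)$ depends only on the masses below $x$. By (1), $\rho(x)\ge\Pr(H=0)=1/8$. The steep strings have total probability at most $\gamma\tau Z$, so the mass $S$ of the block satisfies
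$$S\le8\gamma\tau Z\le8W/9.\tag{7}$$

*Stage 2.* Let $\omega$ be the $i$-th bit of the direct carriers, chosen arbitrarily if there are none. All draws in this stage use a pattern with $i$-th bit $1-\omega$.

First, for $g=1,\dots,N$, make a draw of $\eta$ times the current mass of the stack, and call it *gate* $g$. Next, give each direct carrier the mass $p(x)+p(x^i)$, and let $S_g$ be the mass of direct block $g$. For $g=1,\dots,N$, add a *local draw* of mass $\eta S_g$, followed by direct block $g$. On coordinate $i$, the units of gate $g$ and of local draw $g$ have magnitude $M^{s_i}$, with the exponent of direct block $g$.

*Stage 3.* Add the plain blocks. A string $z$ in them has mass $p(z)$, with two exceptions. For $z\in D$, subtract the amount drawn from $z$. If $z$ is the sink of $x$, subtract $p(x)/\rho(x)-p(x)-p(x^-)$, which is at most $7p(x)\le p(z)$.

All these draws are possible. By (7), each steep block with its draw multiplies the mass of the stack by at most $9$. The gates together multiply it by $(1+\eta)^N\le4/\tau$. After the gates, the mass is therefore at most
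$$4\cdot9^{2\cdot4^d+1}\gamma Z\le\eta Z$$
for large $k$. The local draws have total mass at most $\eta Z$, so (2) suffices.

The finished stack has total mass one. It has at most $|D|+2k^4$ auxiliary units.

**Lemma 9.** For each carrier there is a rule choosing its factor $a_i$, given $M$ and the weights from the lower units to output $i$, with the following property. If all carriers follow their rules, the output distribution of the stack tends to $p$ as $M\to\infty$, uniformly in all other factors.

*Proof.* Everything except $M$ and the factors is fixed, so there are finitely many exponents. Suppose that in some coordinate the coefficients at the largest active exponent have a sum bounded away from zero. The output bit then follows the sign of that sum with probability tending to one. Statements about outputs below hold up to such uniformly vanishing errors. We condition on the leader.

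*The leader is plain or auxiliary.* In every coordinate, each active unit of opposite sign has a smaller exponent than the leader. For plain leaders this follows from (E1) and (E2). For auxiliary leaders it follows from the order of their exponents, together with two facts about the specially assigned magnitudes. The units of a draw in Stage 1 agree in sign on $B\cup\{i\}$, and all auxiliary units of Stage 2 agree in sign on $i$. The output is therefore the leader's location.

*The leader is a carrier $x$ in direct block $g$.* By (E1) and (E2), the output agrees with $x$ outside coordinate $i$. If a gate with index greater than $g$ has an active unit, the output is $x^i$. By (1), all these gates are inactive with probability $\theta_g$.

With $a_i=2^{n+2}$, the leader outweighs gate $g$ and local draw $g$ together. The output is then $x$ with probability $\theta_g$.

With $a_i=1/2$, the output is $x^i$ whenever $x$ is the only active unit of its block and gate $g$ or local draw $g$ has an active unit. Let $W$ be the mass below the local draw. This event is independent of the later gates, and by (1) its probability is at least
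$$\frac{W+\eta S_g}{W+(1+\eta)S_g}\left(1-\frac1{1+\eta}\cdot\frac W{W+\eta S_g}\right)=\frac\eta{1+\eta}.$$
The output is then $x$ with probability at most $\theta_g/(1+\eta)=\theta_{g-1}$.

At finite $M$, the conditional probability that output bit $i$ equals $x_i$ is continuous in $a_i$, and it involves no other weights than those from lower units to output $i$. Choose $a_i$ to bring it as close as possible to $\lambda(x)\in[\theta_{g-1},\theta_g]$. By the intermediate value theorem the error vanishes. This leader contributes $p(x)$ to $x$ and $p(x^i)$ to $x^i$.

*The leader is a steep carrier $x$.* We choose the factors $a_i$ of all steep carriers in $[1-\zeta,1+\zeta^2]$. Recall that $H,J\le2^n$ and $J\ge1$.

In the coordinates $c\ne i$ where $x$ and $x^-$ agree, the output agrees with them. Where they differ, we have $c\in B$, and the leading coefficient is
$$(2x_c-1)\big(J-(1+\zeta)H\big).$$
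These coordinates follow $x$ if $H<J$, and $x^-$ if $H\ge J$.

On coordinate $i$ the leading coefficient is $(2x_i-1)(A-H)$, where $A$ is the sum of the factors $a_i$ of the $J$ active units in the block. If $H<J$, then $A-H\ge1-J\zeta\ge1/2$. So the output is $x$ with probability $\rho(x)$, and otherwise it is $x^-$ or the sink.

If the leader has factor $1-\zeta$ and $H\ge J$, then $A-H\le-\zeta+J\zeta^2\le-\zeta/2$. The output $x^-$ then has probability zero.

If the leader has factor $1+\zeta^2$, the output is $x^-$ whenever $H=J=1$. By (1) and (7),
$$\Pr(J=1\mid x\text{ leads})\ge\frac{8W}{8W+S}\ge\frac9{10}.$$
The activation odds $o_l$ of the units in the draw satisfy $\prod_l(1+o_l)=8$. Hence $\Pr(H=1)=\frac18\sum_lo_l\ge\frac18\ln8>\frac14$. Since $H<J$ requires $H=0$ or $J\ge2$,
$$\Pr(H=J=1\mid x\text{ leads})\ge\frac9{40}=\frac18+\frac1{10}\ge\rho(x)\ge\rho(x)\frac{p(x^-)}{p(x)}.$$

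Now consider the conditional probability that $H\ge J$ and output bit $i$ equals $x_i$. It is continuous in the leader's factor and involves only weights to output $i$. As before, we can choose the factor so that it tends to $\rho(x)p(x^-)/p(x)$. This leader contributes $p(x)$ to $x$, and $p(x^-)$ to $x^-$. The rest of its mass goes to the sink, and equals the amount subtracted in Stage 3.

Summing over all leaders gives $p$. ∎

### 5.3 Sharing Hidden Units between Inputs

*Proof of Theorem 3.* Let $P$ be strictly positive, and choose $B$ by Lemma 7. Independently for each input $y$, choose a plan by Lemma 8, with function $u_y$, and an independent uniform offset in $\Omega$. Build the stack of Section 5.2. We refer to its non-auxiliary units as *requests*.

**Merging requests.** Sort the requests into *bins* by location and label. An input has at most one request in each bin. Put
$$U(x)=\sum_yu_y(x)\ge\frac{2^k}{3k},\qquad K(x)=\left\lceil\frac{U(x)}{|\Omega|}\right\rceil.$$
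Since $|\Omega|=k^{11}T^2\le k^{11}4^d2^{2k/3}$, we have $K(x)\ge2^{k/4}$ for large $k$.

Fix a bin with location $x$, and write $K=K(x)$. Given the plan, the label (5) is a translate of the offset, so it takes each value with probability at most $1/|\Omega|$. By Lemma 8, the number of requests in the bin has mean at most $rK$. For each $i$, the number of carriers with direction $i$ has mean at most $K$. These counts are sums of independent indicators, so their variances are at most their means.

For each direction, set aside the carriers in excess of $K$. Then set aside the requests in excess of $rK$. The expected number set aside is at most $\kappa\sqrt K+\sqrt{rK}=o(K)$. Each of them gets its own hidden unit.

Place the remaining requests in an array with $K$ rows and $r$ columns. Assign a different column to each direction, and put all carriers with that direction into it. Put the plain requests into any free cells. Now permute each column independently and uniformly.

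Let $G$ be the set of inputs that occur in a given row. Then $|G|\le r$. For every set $Y$ of inputs,
$$\Pr(Y\subseteq G)\le(|\Omega|K)^{-|Y|}\le(3k/2^k)^{|Y|}.$$
Indeed, all inputs in $Y$ have a request in the bin with probability at most $|\Omega|^{-|Y|}$. Given the array before permutation, they all land in the given row with probability $0$ or $K^{-|Y|}$.

By Lemma 6, $G$ is isolated with probability $1-o(1/k)$. If it is, use one hidden unit for the whole row. Otherwise use one for each request in the row. The expected number of units for the bin is at most $(1+o(1))K$.

Sum over the $|\Lambda|=(1+o(1))|\Omega|$ labels and over $x$. By Lemmas 7 and 8, some outcome uses at most
$$(1+o(1))\sum_xU(x)\le\Big(1+\frac9{\sqrt d}+o(1)\Big)\frac{2^{k+n}}{r+\kappa}\tag{8}$$
units for all requests. Fix this outcome. Give every auxiliary unit its own hidden unit, and reserve one further unit per input. Since $n\ge\sqrt k$, these add at most $2^k(|D|+2k^4+1)=o(2^{k+n}/k)$ units. The right side of (8) therefore bounds the total as well.

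**The second layer.** Fix $M$. The requests merged into one unit have the same location and label, so they prescribe the same signs and exponents in (6). For each $i\in I$, at most one of them is a carrier with direction $i$. That carrier chooses $a_i$ by Lemma 9. If there is none, put $a_i=1$.

Make these choices in lexicographically increasing order of $(e,\operatorname{num}(x))$. In every stack, each unit below a carrier is either auxiliary, with prescribed weights, or earlier in this order. Thus every carrier can follow its rule.

**The first layer.** Each hidden unit $j$ other than the reserved ones serves an isolated set $G_j$ of inputs, and now has an output weight vector $w_j$. By Lemma 5, at each $y\in G_j$ we can give it the activation probability required by the stack of $y$. At the other inputs its state is $\chi_{G_j}(y)$.

Let the unit reserved for $y$ be the indicator of $y$, which is a threshold function. Give it the output weight vector
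$$-\sum_{j:\ y\notin G_j}\chi_{G_j}(y)\,w_j,$$
and set the output bias to zero. At each input $y$, the output pre-activation now has exactly the distribution that it has in the stack of $y$.

For every $M$ the resulting kernel lies in $\overline{\mathrm F_{k,m,n}}$, where $m$ is the number of units used. By Lemma 9 it tends to $P$ as $M\to\infty$. The bound on $m$ does not depend on $P$, and strictly positive kernels are dense, so the right side of (8) bounds $m(k,n)$. Finally,
$$r+\kappa\ge(1-\varepsilon)\big(k+\min\{n,k/3\}\big)-O(1).$$
Since $\varepsilon$ can be arbitrarily small and $d$ arbitrarily large, the theorem follows. ∎

## 6 Conclusions

For $n\le k/3$, the smallest universal shallow stochastic network has asymptotically as many parameters as the polytope of Markov kernels has dimensions. With a fixed output layer, the same holds for its trainable parameters, for every $n$. The two minimal widths differ by a constant factor once $n$ is at least proportional to $k$.

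We have not determined the leading constant for $n>k/3$, where Corollary 4 leaves a factor of at most $3/2$. The threshold $k/3$ comes from the three classes in Lemma 8, whereas the parity bound overtakes parameter counting only near $n=k$. It would be interesting to know whether the lower bound in Corollary 4 is always asymptotically attained. Our estimates are asymptotic in $k$ and give no improvement for small $k$. The construction also uses very large weights, and we do not know how many hidden units a given accuracy requires when the weights are moderate.
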